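# A Short Proof of Optimal Rates for Regularized Least Squares with a Data-Dependent Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Caponnetto, Rosasco, De Vito and Verri that regularized least-squares keeps its optimal rate when the parameter is selected from an estimate of the *effective dimension*. The proof consists of one identity, which comes from the first-order conditions, and one variance computation. It uses no earlier risk bound, no exponential inequality and no inverse of a random operator. It also allows the parameter to depend arbitrarily on the training set. In particular, the effective dimension may be estimated from the training inputs themselves.

## 1 Introduction

The performance of regularized least-squares (RLS) on a reproducing kernel Hilbert space (RKHS) depends on the regularization parameter. Caponnetto and De Vito [2] obtained minimax rates by balancing the approximation error against the effective dimension, which depends on the unknown distribution of the inputs. The main theorem of Caponnetto, Rosasco, De Vito and Verri [3, Theorem 4] says that an approximate balance, such as one can find from unlabelled data, gives the same rate.

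Most of the work behind that theorem lies in a risk bound imported from [2]. Its proof introduces the population regularized solution, inverts the regularized empirical covariance operator by a Neumann series, and applies a Bernstein inequality to several error terms. Lin, Guo and Zhou [6] replaced the series by a second order resolvent identity, keeping the population solution and the separate error terms. Mourtada and Rosasco [8] gave an elementary analysis for a fixed parameter $\lambda$, based on exchangeability and operator convexity. As they point out, their bias bound does not improve beyond order $\lambda$, whereas the theorem of [3] needs order $\lambda^c$ with $1<c\le2$. Mücke [9] and Blanchard, Mathé and Mücke [1] use the empirical effective dimension for the harder problem of unknown smoothness, and handle the random parameter by a union bound over a grid.

The proof given here needs none of these steps. We evaluate the difference between the empirical and the expected gradient at the estimator itself, and bound it by a single random variable. This variable accounts for the noise and for the random design together, and it serves for all parameters above a threshold.

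The ingredients have precedents. Working in the penalized norm, testing first-order conditions against the error and absorbing a remainder are classical in spline smoothing; see Cox and O'Sullivan [4] and especially Gu [5, Chapter 9], who assumes a moment condition on the eigenfunctions. Yang, Bhattacharya and Pati [12] compare the empirical and expected gradients for bounded eigenfunctions. Our variance computation merges estimates that appear separately in [2] and [6]. What we contribute is the reduction of the whole theorem to this one computation.

The paper is organized as follows. Section 2 fixes the setting and records some elementary facts. Section 3 compares the effective dimension with its empirical version. Section 4 states and proves the main theorem, and then applies it to an explicit selection rule. Section 3 is needed only for that application.

## 2 The Learning Problem

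Let $X\subset\mathbb R^d$ be compact, let $Y=[-M,M]$, and let $\rho$ be a probability measure on $X\times Y$ with marginal $\rho_X$. The training set $\mathbf z=((x_i,y_i))_{i=1}^\ell$ is an i.i.d. sample from $\rho$, with empirical measure $\rho_{\mathbf z}$. Let $\mathcal H$ be a separable RKHS on $X$ whose kernel is measurable and satisfies $K(x,x)\le\kappa$. For $\lambda>0$, the RLS estimator $f_{\mathbf z}^\lambda$ minimizes

$$\int (y-f(x))^2\,d\rho_{\mathbf z}+\lambda\|f\|_{\mathcal H}^2 \tag{1}$$

over $\mathcal H$.

As in [3], the expected loss $I[f]=\int(y-f(x))^2d\rho$ is assumed to have a minimizer $f_{\mathcal H}$ in $\mathcal H$. Differentiating at the minimizer and then expanding the square gives, for all $f,g\in\mathcal H$,

$$\int (y-f_{\mathcal H}(x))\,g(x)\,d\rho=0,\qquad I[f]-I[f_{\mathcal H}]=\|f-f_{\mathcal H}\|_\rho^2, \tag{2}$$

where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$.

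We write $X_\ell=O_P(h_\ell)$ if $\lim_{D\to\infty}\limsup_{\ell\to\infty}\mathrm P[|X_\ell|>Dh_\ell]=0$. Besides Markov's inequality, the main theorem needs one probabilistic fact. If $\xi_1,\dots,\xi_n$ are independent copies of a square integrable variable $\xi$ in a separable Hilbert space, then

$$\mathbb E\Big\|\frac1n\sum_{i=1}^n\xi_i-\mathbb E\xi\Big\|^2\le\frac{\mathbb E\|\xi\|^2}{n}. \tag{3}$$

Indeed, the cross terms between the centered variables have mean zero.

### 2.1 Covariance Operator and Effective Dimension

Put $K_x=K(\cdot,x)$, so that $f(x)=\langle f,K_x\rangle_{\mathcal H}$. The covariance operator

$$T=\int\langle\cdot,K_x\rangle_{\mathcal H}K_x\,d\rho_X(x)$$

is positive, has trace at most $\kappa$, and satisfies $\langle Tg,g\rangle_{\mathcal H}=\|g\|_\rho^2$. We assume $T\ne0$, since otherwise all functions in $\mathcal H$ have the same expected loss. Errors will be measured in the norm

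$$\|g\|_\lambda^2:=\|g\|_\rho^2+\lambda\|g\|_{\mathcal H}^2=\|(T+\lambda)^{1/2}g\|_{\mathcal H}^2 .$$

If $t_1\ge t_2\ge\dots$ are the nonzero eigenvalues of $T$, the effective dimension is

$$\mathcal N(\lambda):=\operatorname{Tr}[(T+\lambda)^{-1}T]=\sum_n\frac{t_n}{t_n+\lambda}=\int\|(T+\lambda)^{-1/2}K_x\|_{\mathcal H}^2\,d\rho_X(x). \tag{4}$$

It is a positive, continuous and decreasing function of $\lambda$.

### 2.2 Priors and a Priori Choices

We use the following two hypotheses.

- **(H1)** $f_{\mathcal H}=T^ah$ with $\|h\|_{\mathcal H}\le R$ and $0<a\le1/2$. We set $c=2a+1$.
- **(H2)** $t_n\le\beta n^{-b}$ for some $\beta,b>0$.

In [3], (H1) is imposed on the regression function $f_\rho$. That is the special case $f_{\mathcal H}=f_\rho$.

Under (H2) there is a constant $C$ such that $\mathcal N(\lambda)\le C\lambda^{-1/b}$ for $0<\lambda\le1$. For $b\le1$ this follows from $\mathcal N(\lambda)\le\kappa/\lambda$. For $b>1$ it follows, as in [2] and [11], from

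$$\mathcal N(\lambda)\le\int_0^\infty\frac{\beta\,ds}{\beta+\lambda s^b}=\lambda^{-1/b}\int_0^\infty\frac{\beta\,ds}{\beta+s^b}.$$

Fix constants $0<\alpha_-<1<\alpha_+$. The function $\mathcal N(\lambda)/\lambda^c$ decreases strictly and continuously from $\infty$ to $0$. Hence there are unique values $\lambda_\ell^-<\lambda_\ell^+$ with

$$\alpha_\pm\,\mathcal N(\lambda_\ell^\pm)=\ell(\lambda_\ell^\pm)^c. \tag{5}$$

For $\ell\ge\alpha_+C$ they satisfy

$$\lambda_\ell^-<\lambda_\ell^+\le s_\ell:=(\alpha_+C/\ell)^{\frac b{cb+1}}, \tag{6}$$

because $s_\ell\le1$, and so $\alpha_+\mathcal N(s_\ell)\le\alpha_+Cs_\ell^{-1/b}=\ell s_\ell^c$.

## 3 Estimating the Effective Dimension

This section shows that $m$ inputs determine $\mathcal N(\lambda)$ with small relative error once $m\lambda$ is large and $\lambda$ is bounded.

**Definition 1** *For inputs $\mathbf x=(x_i)_{i=1}^m$, the empirical covariance operator and the empirical effective dimension are*

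$$T_{\mathbf x}=\frac1m\sum_{i=1}^m\langle\cdot,K_{x_i}\rangle_{\mathcal H}K_{x_i},\qquad \mathcal N_{\mathbf x}(\lambda)=\operatorname{Tr}[(T_{\mathbf x}+\lambda)^{-1}T_{\mathbf x}].$$

In terms of the matrix $\mathbf K_{ij}=K(x_i,x_j)$, one has $\mathcal N_{\mathbf x}(\lambda)=\operatorname{Tr}[(\mathbf K+m\lambda)^{-1}\mathbf K]$.

**Theorem 1** *Let $\mathbf x$ be an i.i.d. sample of size $m$ from $\rho_X$, let $\lambda>0$, and put $v=\kappa\mathcal N(\lambda)/(m\lambda)$. Then*

$$\mathbb E\,|\mathcal N_{\mathbf x}(\lambda)-\mathcal N(\lambda)|\le\sqrt v+v.$$

Closely related bounds are due to Rudi, Camoriano and Rosasco [10, Proposition 1], whose decomposition we follow, and to Mücke [9, Proposition 2.1].

### 3.1 Proof

PROOF. Put $A=(T+\lambda)^{-1}$, $A_{\mathbf x}=(T_{\mathbf x}+\lambda)^{-1}$ and $V=T_{\mathbf x}-T$. We have $A_{\mathbf x}T_{\mathbf x}-AT=\lambda(A-A_{\mathbf x})$ and $A-A_{\mathbf x}=AVA_{\mathbf x}=A_{\mathbf x}VA$. Therefore

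$$\mathcal N_{\mathbf x}(\lambda)-\mathcal N(\lambda)=\lambda\operatorname{Tr}[AVA]-\lambda\operatorname{Tr}[AVA_{\mathbf x}VA]=:L-S.$$

The function $w(x)=\lambda\|AK_x\|_{\mathcal H}^2$ satisfies $0\le w\le\kappa/\lambda$ and $\mathbb Ew=\lambda\operatorname{Tr}[A^2T]\le\mathcal N(\lambda)$. Since $L$ is the centered sample mean of $w$, inequality (3) gives $\mathbb EL^2\le v$.

Since $0\le\lambda A_{\mathbf x}\le1$, we have $0\le S\le\|VA\|_{\mathrm{HS}}^2$, in the Hilbert–Schmidt norm. The operator $VA$ is the centered sample mean of $\langle\cdot,AK_x\rangle_{\mathcal H}K_x$, whose squared Hilbert–Schmidt norm is at most $\kappa w(x)/\lambda$. So (3) gives $\mathbb ES\le v$, and $\mathbb E|L-S|\le\sqrt v+v$. ∎

**Remark 1** *Theorem 1 takes the place of [3, Theorem 2], which as printed claims accuracy $\Delta$ from $O(1/\Delta)$ inputs at fixed $\lambda$ and confidence. That dependence on $\Delta$ cannot hold. Take $K(x,x')=xx'$, the uniform measure on $X=\{0,1\}$, and $\lambda=1$. Then $\mathcal N_{\mathbf x}(1)=p/(p+1)$, where $p$ is the frequency of ones, and by the central limit theorem it fluctuates on the scale $m^{-1/2}$. The main theorem of [3] is not affected.*

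## 4 Optimal Rates for Data-Dependent Parameters

We now show that any parameter which approximately balances $\mathcal N(\lambda)$ and $\ell\lambda^c$ attains the optimal rate, however it was obtained.

### 4.1 Main Result

The first assumption concerns the grid, and the second the selected index.

**Assumption 1** *The grid $(\lambda_k)$, indexed by $\mathbb N$ or $\mathbb Z$, satisfies $0<\lambda_k\le Q\lambda_{k-1}$ for some constant $Q\ge1$.*

The grid in [3] is stated to be nonincreasing, which is covered by $Q=1$. The proof there uses the inequality $\lambda_k\le q\lambda_{k-1}$, which is covered as well.

**Assumption 2** *The index $k=k(\ell)$ satisfies*

$$\alpha_-\mathcal N(\lambda_k)\le\ell\lambda_k^c\qquad\text{and}\qquad\alpha_+\mathcal N(\lambda_{k-1})\ge\ell\lambda_{k-1}^c .$$

By (5) and the monotonicity of $\mathcal N(\lambda)/\lambda^c$, Assumption 2 is equivalent to

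$$\lambda_{k(\ell)}\ge\lambda_\ell^-\qquad\text{and}\qquad\lambda_{k(\ell)-1}\le\lambda_\ell^+. \tag{7}$$

The following theorem contains [3, Theorem 4].

**Theorem 2** *Suppose that (H1), (H2) and Assumption 1 hold. Let $k(\ell)$ be random indices, possibly dependent on $\mathbf z$, that satisfy Assumption 2 with probability at least $1-\bar\eta(\ell)$, where $\bar\eta(\ell)\to0$. Then, with $\hat\lambda_\ell=\lambda_{k(\ell)}$,*

$$I[f_{\mathbf z}^{\hat\lambda_\ell}]-I[f_{\mathcal H}]=O_P\big(\ell^{-\frac{cb}{cb+1}}\big).$$

### 4.2 Proof

The sample enters the argument through the quantity

$$G(f,g)=\int(y-f(x))\,g(x)\,d(\rho_{\mathbf z}-\rho),\qquad f,g\in\mathcal H.$$

We first bound it for all $f$ and $g$ at once.

**Lemma 3** *For each $\mu>0$ there is a random variable $W\ge0$ with $\mathbb EW^2\le(M^2+\kappa)\mathcal N(\mu)/\ell$ such that*

$$|G(f,g)|\le W\,(1+\|f\|_{\mathcal H})\,\|g\|_\mu\qquad\text{for all }f,g\in\mathcal H.$$

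PROOF. In the Hilbert space $(\mathbb R\oplus\mathcal H)\otimes\mathcal H$, put

$$\xi(x,y)=(y,K_x)\otimes(T+\mu)^{-1/2}K_x,\qquad W=\Big\|\frac1\ell\sum_{i=1}^\ell\xi(x_i,y_i)-\mathbb E\xi\Big\|.$$

By (4), $\mathbb E\|\xi\|^2\le(M^2+\kappa)\mathcal N(\mu)$, so (3) gives the bound on $\mathbb EW^2$. By the reproducing property,

$$(y-f(x))\,g(x)=\big\langle\xi(x,y),\,(1,-f)\otimes(T+\mu)^{1/2}g\big\rangle .$$

Integrating against $\rho_{\mathbf z}-\rho$ and applying the Cauchy–Schwarz inequality gives the bound on $G$. ∎

PROOF. [Theorem 2] Take $W$ from Lemma 3 with the deterministic value $\mu=\lambda_\ell^-$. Let $\lambda\ge\mu$ be arbitrary, and write $f=f_{\mathbf z}^\lambda$ and $u=f-f_{\mathcal H}$.

Differentiating (1) at $f$ in the direction $u$ gives the first equality below, and (2) gives the second:

$$\int(y-f(x))\,u(x)\,d\rho_{\mathbf z}=\lambda\langle f,u\rangle_{\mathcal H},\qquad\int(y-f(x))\,u(x)\,d\rho=-\|u\|_\rho^2 .$$

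Subtracting and using $f=f_{\mathcal H}+u$, we obtain the identity

$$\|u\|_\lambda^2=G(f,u)-\lambda\langle f_{\mathcal H},u\rangle_{\mathcal H}. \tag{8}$$

Since $0<2a\le1$, we have $\lambda^{1-2a}t^{2a}\le t+\lambda$ for all $t\ge0$. Hence (H1) and the spectral theorem give

$$\lambda|\langle f_{\mathcal H},u\rangle_{\mathcal H}|\le R\lambda\|T^au\|_{\mathcal H}\le R\lambda^{c/2}\|u\|_\lambda .$$

To the term $G(f,u)$ we apply Lemma 3, noting that $\|u\|_\mu\le\|u\|_\lambda$ and

$$\|f\|_{\mathcal H}\le\|f_{\mathcal H}\|_{\mathcal H}+\|u\|_{\mathcal H}\le\kappa^aR+\mu^{-1/2}\|u\|_\lambda.$$

Thus (8) implies

$$\|u\|_\lambda\le(1+\kappa^aR)\,W+\frac{W}{\sqrt\mu}\,\|u\|_\lambda+R\lambda^{c/2}. \tag{9}$$

This holds for every sample and every $\lambda\ge\mu$, so $\lambda$ may be chosen after seeing the data.

Now fix $D>0$. By (5), $\mathbb EW^2\le(M^2+\kappa)\mu^c/\alpha_-$. By Markov's inequality, (6), (7) and Assumption 1, for $\ell\ge\alpha_+C$ the event

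$$W\le D\mu^{c/2},\qquad\mu\le\hat\lambda_\ell\le Qs_\ell$$

has probability at least

$$1-\frac{M^2+\kappa}{\alpha_-D^2}-\bar\eta(\ell).$$

On this event $W/\sqrt\mu\le D\mu^a\le Ds_\ell^a$, which is at most $1/2$ for large $\ell$. We can then absorb the middle term of (9), taken at $\lambda=\hat\lambda_\ell$, into the left side. By (2),

$$I[f_{\mathbf z}^{\hat\lambda_\ell}]-I[f_{\mathcal H}]\le\|u\|_{\hat\lambda_\ell}^2\le4\big((1+\kappa^aR)D+RQ^{c/2}\big)^2\Big(\frac{\alpha_+C}{\ell}\Big)^{\frac{cb}{cb+1}}.$$

Letting $\ell\to\infty$ and then $D\to\infty$ proves the theorem. ∎

**Remark 2** *The constants and the threshold on $\ell$ depend on $\rho$ only through $M,\kappa,R,a,\beta,b$. The rate is therefore uniform over the class of priors whenever $\bar\eta(\ell)$ is. For the matching minimax lower bound when $b>1$, see [2].*

**Remark 3** *The a priori choice of [3, Theorem 1(2)], defined by $\mathcal N(\lambda)=\ell\lambda^c$, lies between $\lambda_\ell^-$ and $\lambda_\ell^+$. The same proof therefore gives its rate too.*

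### 4.3 Model Selection from a Single Sample of Inputs

It remains to exhibit an index that satisfies Assumption 2. The procedure sketched in [3] draws fresh inputs at every grid point it visits. By monotonicity, a single sample is enough.

Take $\lambda_k=Q^k$ for $k\in\mathbb Z$, with $Q>1$. Let $\mathbf x$ be an i.i.d. sample of size $m=m(\ell)$ from $\rho_X$, which may overlap with the training inputs. Define

$$k(\ell)=\min\{k:\ \mathcal N_{\mathbf x}(\lambda_k)\le\ell\lambda_k^c\}. \tag{10}$$

The minimum exists unless $T_{\mathbf x}=0$, in which case we set $k(\ell)=0$. As in [3], the rule requires knowledge of $c$ but not of $b$.

**Corollary 4** *Suppose that (H1) and (H2) hold and that $m(\ell)/\ell^{1/c}\to\infty$. Then the index (10) satisfies Assumption 2 with probability tending to one, and so attains the rate of Theorem 2.*

PROOF. By (6), for large $\ell$ we have $\lambda_\ell^\pm\le1$, and hence $\mathcal N(\lambda_\ell^\pm)\ge\mathcal N(1)>0$. Then (5) gives $\lambda_\ell^\pm\ge(\alpha_-\mathcal N(1)/\ell)^{1/c}$, so $m\lambda_\ell^\pm\to\infty$. At each of the two points $\lambda=\lambda_\ell^\pm$, Theorem 1 yields

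$$\mathbb E\left|\frac{\mathcal N_{\mathbf x}(\lambda)}{\mathcal N(\lambda)}-1\right|\le\sqrt{\frac{\kappa}{m\lambda\,\mathcal N(1)}}+\frac{\kappa}{m\lambda}\longrightarrow0 .$$

Since $\alpha_-<1<\alpha_+$, it follows from (5) that, with probability tending to one,

$$\mathcal N_{\mathbf x}(\lambda_\ell^-)>\ell(\lambda_\ell^-)^c\qquad\text{and}\qquad\mathcal N_{\mathbf x}(\lambda_\ell^+)<\ell(\lambda_\ell^+)^c .$$

On this event $T_{\mathbf x}\neq0$. By (10), the decreasing function $\mathcal N_{\mathbf x}(\lambda)/\lambda^c$ is at most $\ell$ at $\lambda_{k(\ell)}$ and exceeds $\ell$ at $\lambda_{k(\ell)-1}$. Hence $\lambda_{k(\ell)}>\lambda_\ell^-$ and $\lambda_{k(\ell)-1}<\lambda_\ell^+$, which gives (7). ∎

Since $c>1$, the corollary applies when $\mathbf x$ consists of the $\ell$ training inputs, the choice also made in [1] and [9]. The rate is thus attained without any additional unlabelled data.

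## References

[1] G. Blanchard, P. Mathé, and N. Mücke. Lepskii principle in supervised learning. arXiv:1905.10764, 2019.

[2] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7(3):331–368, 2007. Earlier version: Fast rates for regularized least-squares algorithm, CBCL Memo 248, MIT, 2005.

[3] A. Caponnetto, L. Rosasco, E. De Vito, and A. Verri. Empirical effective dimension and optimal rates for regularized least squares algorithm. Technical Report MIT-CSAIL-TR-2005-036, MIT, 2005.

[4] D. D. Cox and F. O'Sullivan. Asymptotic analysis of penalized likelihood and related estimators. *Ann. Statist.*, 18(4):1676–1695, 1990.

[5] C. Gu. *Smoothing Spline ANOVA Models*. Springer, New York, second edition, 2013.

[6] S.-B. Lin, X. Guo, and D.-X. Zhou. Distributed learning with regularized least squares. *J. Mach. Learn. Res.*, 18, 2017. arXiv:1608.03339.

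[7] N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68:337–404, 1950. (Background for Section 2.)

[8] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

[9] N. Mücke. Adaptivity for regularized kernel methods by Lepskii's principle. arXiv:1804.05433, 2018.

[10] A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. *Advances in Neural Information Processing Systems 28*, 2015. arXiv:1507.04717.

[11] D. J. Sutherland. Fixing an error in Caponnetto and de Vito (2007). arXiv:1702.02982, 2017.

[12] Y. Yang, A. Bhattacharya, and D. Pati. Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753, 2017.
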